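\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}

\title{Lifted Inference in 2-Variable Markov Logic Networks of Bounded Width with a Growing Number of Function Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how many function constraints can be added to a 2-variable Markov logic network (MLN) before inference stops being polynomial in the domain size $n$. The MLN is part of the input. We assume rational weights, $O(\log n)$ binary predicates and bounded \emph{width}, which limits the one-variable atoms, the quantifiers and the cardinality constraints. We show that exact inference with $h$ function constraints then takes time $2^{O(h\vartheta^h)}$ times a fixed polynomial, where $\vartheta=3/2^{2/3}\approx1.89$. It is therefore polynomial for $h\le(1-\varepsilon)\log_\vartheta\log n$. We also show that it is not polynomial for $h\le(1+\varepsilon)\log_\vartheta\log n$, unless 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-\delta})}$ for some $\delta>0$.
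\end{abstract}

\section{Introduction}

A Markov logic network (MLN, \cite{RD}) describes a distribution on relational structures by a list of weighted formulas. Although the number of structures is exponential, a fixed MLN with two logic variables admits inference in time polynomial in the domain size $n$ \cite{VdB,VMD}. Such models are called \emph{domain-liftable}. Kuusisto and Lutz \cite{KL} showed that one binary relation may in addition be required to be a function. Ku\v{z}elka \cite{K20} allowed any fixed number $h$ of function constraints, together with cardinality constraints, and later all of two-variable logic with counting \cite{K21}. The degree of the polynomial has since been lowered by T\'oth and Ku\v{z}elka \cite{TK} and by Sun et al.\ \cite{Sun}. In all these bounds the degree grows with $h$, so none of them gives polynomial time when $h$ is unbounded.

In this paper we let $h$ grow with $n$. Since the MLN has to speak about all $h$ functions, it becomes part of the input. We assume rational weights, $O(\log n)$ binary predicates and bounded \emph{width} (Definition~\ref{def:width}). The width limits the predicates in one-variable atoms, the quantifiers and the formulas under the cardinality constraint. It does not limit the number or length of the quantifier-free formulas that couple the functions. Let
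\[
\vartheta=3/2^{2/3}=1.8898\ldots
\]
Under these assumptions we prove the following.
\begin{itemize}
\item Exact inference takes time $2^{O(h\vartheta^h)}$ times a polynomial whose degree depends only on the width. Hence it is polynomial for $h\le(1-\varepsilon)\log_\vartheta\log n$. The same holds for constraints $\forall x\exists^{=k}y:R(x,y)$ with fixed $k$, with a constant $\vartheta_k<k+1$ in place of $\vartheta$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:poly}).
\item For function constraints the constant $\vartheta$ is optimal, unless 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-\delta})}$ for some $\delta>0$. Under this hypothesis no polynomial-time algorithm can even distinguish probability $0$ from probability at least $1/2$ in the range $h\le(1+\varepsilon)\log_\vartheta\log n$ (Theorem~\ref{thm:lower}).
\end{itemize}

The algorithm writes the partition function in terms of Gaussian moments in about $2^h$ variables. All but $O(\vartheta^h)$ of these occur at most quadratically and are removed with a determinant. A recurrence deals with the others. Several ingredients come from other areas. Representations of this kind, and recurrences derived from them, are classical for regular graphs of a fixed degree \cite{Gessel,CM,dP}. Deforming by a sum of powers to make a reduction terminate is an idea used in \cite{Lauder,BLS}. Our division of the variables follows the counting step in the solution of the cap-set problem \cite{CLP,EG}, and the lower bound uses a set system of Coppersmith and Winograd \cite{CW}.

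\section{Background}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\ind(\cdot)$ for the indicator of a condition. The coefficient of $t^a$ in a series $F$ is $[t^a]F$. Logarithms of numbers are to base $2$ unless a base is shown. Running times count bit operations.

\subsection{Gaussian Moments}

Consider variables that come in \emph{conjugate pairs} $(\xi_a,\eta_a)$, and write $\bar X$ for the partner of a variable $X$. The \emph{Gaussian average} is the linear map on polynomials given by
\[
\Big\langle\prod_a\xi_a^{i_a}\eta_a^{j_a}\Big\rangle=\prod_a\ind(i_a=j_a)\,i_a!\,.
\]
The coefficients may lie in any commutative $\Q$-algebra, and we may average over some of the pairs first and over the others afterwards. Checking on monomials gives the rule of integration by parts,
\begin{equation}\label{eq:ibp}
\langle XF\rangle=\langle\partial F/\partial\bar X\rangle .
\end{equation}
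For nilpotent coefficients $s_a,s'_a$, expanding the exponential gives
\begin{equation}\label{eq:exp}
\Big\langle\exp\sum_a(s_a\xi_a+s'_a\eta_a)\Big\rangle=\exp\sum_as_as'_a .
\end{equation}

\subsection{First Order Logic}

Formulas use the two variables $x,y$, unary and binary predicates, equality, Boolean connectives and the quantifiers $\exists^{\ge c}$ with $c\ge1$. The quantifiers $\exists$, $\forall$, $\exists^{\le c}$ and $\exists^{=c}$ are abbreviations. Formulas contain no constants or function symbols. The domain is $\Delta=[n]$ with $n\ge1$, and a \emph{possible world} $\omega$ interprets the predicates on $\Delta$. A \emph{grounding} of a formula $\varphi$ assigns elements of $\Delta$ to its free variables, and $N(\varphi,\omega)$ is the number of groundings that are true in $\omega$. A sentence has exactly one grounding.

\subsection{Markov Logic Networks}

An MLN $\Phi$ consists of \emph{hard} formulas and of \emph{soft} formulas $(\varphi,w)$. We give weights multiplicatively, so $w$ is the exponential of the usual weight, and we assume that $w$ is a positive rational number. The weight $\operatorname{wt}(\omega)$ of a world is $0$ if some grounding of a hard formula is false in it. Otherwise it is $\prod_{(\varphi,w)\in\Phi}w^{N(\varphi,\omega)}$.

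As in \cite{K20}, a \emph{cardinality constraint} $(\Psi,g)$ is given by a list of formulas $\Psi=(\psi_1,\dots,\psi_d)$ and a function $g:\{0,\dots,n^2\}^d\to\{0,1\}$. A world satisfies it if $g(N(\psi_1,\omega),\dots,N(\psi_d,\omega))=1$. A \emph{counting constraint} with \emph{threshold} $k$ is a sentence $\forall x\exists^{=k}y:R(x,y)$. For $k=1$ it is the \emph{function constraint} $\textit{Func}(R)$.

The \emph{partition function} $Z$ is the total weight of the worlds that satisfy all given constraints. If $Z>0$, each such world has probability $\operatorname{wt}(\omega)/Z$.

\subsection{Domain-Lifted Inference}

An \emph{instance} $I$ consists of $n$ in unary, an MLN $\Phi$, a cardinality constraint $(\Psi,g)$ with $g$ given as a table, $h$ counting constraints, and a query sentence $\gamma$. Its predicates are those that occur in it, and $|I|\ge n$ is its length. The task is to compute the probability of $\gamma$. Domain-liftability concerns the case in which all formulas are fixed. We replace this by a weaker restriction.

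\begin{definition}[Width]\label{def:width}
A predicate is \emph{visible} if it occurs in $\Phi$, $\Psi$ or $\gamma$ in an atom of the form $U(x)$, $U(y)$, $R(x,x)$ or $R(y,y)$. An instance has \emph{width at most $u$} if
\begin{enumerate}
\item at most $u$ predicates are visible,
\item $\Phi$, $\Psi$ and $\gamma$ together contain at most $u$ quantifiers $\exists^{\ge c}$, each with $c\le u$, and
\item $\Psi$ has at most $u$ formulas.
\end{enumerate}
\end{definition}

The $h$ counting constraints do not contribute to the width. Neither do quantifier-free formulas of $\Phi$ built from atoms $R(x,y)$, $R(y,x)$ and $x=y$. For instance, the fixed points of every function $R$ can be weighted through $R(x,y)\wedge x=y$ at no cost. Any fixed choice of $\Phi$, $\Psi$ and $\gamma$ has bounded width.

\section{Counter Systems and Their Gaussian Form}

We first study a sum that contains no logic. Every element has a cell and a vector of counters, and every pair of elements adds something to the counters of its two members. Cells are standard \cite{Beame}, and counter vectors also underlie the algorithm of \cite{Sun}.

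\begin{definition}[Counter system]
A \emph{counter system} consists of a set $[p]$ of cells, a box $B=\prod_s\{0,\dots,\kappa_s\}$, and rational numbers $\lambda_i(\alpha)$ and $e_{ij}(\alpha,\beta)=e_{ji}(\beta,\alpha)$ for $i,j\in[p]$ and $\alpha,\beta\in B$. Put $\lambda_i(\alpha)=0$ for $\alpha\notin B$. The \emph{value} of the system is $Z_n=\sum_{\tau:[n]\to[p]}H(\tau)$, where
\[
H(\tau)=\sum_{(\alpha_{vv'})}\ \prod_{v<v'}e_{\tau(v)\tau(v')}(\alpha_{vv'},\alpha_{v'v})\ \prod_{v}\lambda_{\tau(v)}\Big(\sum_{v'\ne v}\alpha_{vv'}\Big)
\]
and the sum is over all choices of $\alpha_{vv'}\in B$ for the ordered pairs $v\neq v'$ in $[n]$.
\end{definition}

Let $K=|B|$. We call $B_0\subseteq B$ a \emph{light set} if $\alpha+\alpha'+\alpha''\notin B$ for all $\alpha,\alpha',\alpha''\in B\setminus B_0$, not necessarily distinct. Note that $0\in B_0$. The aim of this section is an algorithm for $Z_n$ in which $|B_0|$, rather than $K$, appears in the exponent.

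\subsection{Passing to Gaussian Moments}

Let $\mathcal A$ be the polynomial ring over $\Q$ in $\x=(x_s)_s$ modulo the monomials $x_s^{\kappa_s+1}$. It has the basis $\{\x^\alpha:\alpha\in B\}$, and we regard $\lambda_i$ as the linear functional $\x^\alpha\mapsto\lambda_i(\alpha)$. Put $E_{ij}(\x,\y)=\sum_{\alpha,\beta}e_{ij}(\alpha,\beta)\x^\alpha\y^\beta\in\mathcal A\otimes\mathcal A$. With one copy $\x_v$ of the variables for each element,
\begin{equation}\label{eq:H}
H(\tau)=(\lambda_{\tau(1)}\otimes\dots\otimes\lambda_{\tau(n)})\prod_{v<v'}E_{\tau(v)\tau(v')}(\x_v,\x_{v'}).
\end{equation}

Assume for now that all the numbers $r_{ij}=e_{ij}(0,0)$ are nonzero. Then $E_{ij}/r_{ij}-1$ is nilpotent, so the series for $\ln(E_{ij}/r_{ij})$ is finite. We sort its terms according to whether they involve $\x$, $\y$ or both:
\[
\ln(E_{ij}/r_{ij})=\ell_{ij}(\x)+\ell_{ji}(\y)+Q_{ij}(\x,\y),\qquad
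Q_{ij}(\x,\y)=\sum_{\alpha,\beta\ne0}C_{(i,\alpha),(j,\beta)}\,\x^\alpha\y^\beta .
\]
Here we used $E_{ij}(\x,\y)=E_{ji}(\y,\x)$, which also shows that the matrix $C$ is symmetric.

Take a conjugate pair $(\xi_a,\eta_a)$ for each index $a=(i,\alpha)\in[p]\times(B\setminus\{0\})$. Call the index and its two variables \emph{light} if $\alpha\in B_0$, and \emph{heavy} otherwise. Order the indices so that the light ones come first, and set
\[
z_a=\xi_a+\tfrac12C_{aa}\eta_a+\sum_{a'<a}C_{aa'}\eta_{a'} .
\]
Given $\tau$, let $n_i=|\tau^{-1}(i)|$ and define the polynomials
\begin{equation}\label{eq:P}
P_i=\lambda_i\Big(\exp\Big(\sum_{j}\big(n_j-\ind(i=j)\big)\ell_{ij}(\x)-\tfrac12Q_{ii}(\x,\x)+\sum_{\alpha\ne0}z_{(i,\alpha)}\x^\alpha\Big)\Big).
\end{equation}

\begin{lemma}\label{lem:gauss}
If all $r_{ij}$ are nonzero, then
\[
H(\tau)=\prod_{v<v'}r_{\tau(v)\tau(v')}\cdot\big\langle P_1^{n_1}\cdots P_p^{n_p}\big\rangle .
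\]
Each $P_i$ has total degree at most $K$, and total degree at most $2$ in the heavy variables.
\end{lemma}

\begin{proof}
Put $s_{(i,\alpha)}=\sum_{v:\tau(v)=i}\x_v^\alpha$. These elements are nilpotent, so (\ref{eq:exp}) and the symmetry of $C$ give
\begin{align*}
\Big\langle\exp\sum_as_az_a\Big\rangle&=\exp\Big(\tfrac12\sum_{a,a'}C_{aa'}s_as_{a'}\Big)\\
&=\exp\Big(\sum_{v<v'}Q_{\tau(v)\tau(v')}(\x_v,\x_{v'})+\tfrac12\sum_vQ_{\tau(v)\tau(v)}(\x_v,\x_v)\Big).
\end{align*}
An element of cell $i$ forms a pair with $n_j-\ind(i=j)$ elements of cell $j$. Hence the product in (\ref{eq:H}) equals $\prod_{v<v'}r_{\tau(v)\tau(v')}$ times $\langle\prod_vF_{\tau(v)}(\x_v)\rangle$, where $F_i(\x)$ is the exponential in (\ref{eq:P}). Applying the functionals $\lambda_{\tau(v)}$, which commute with the average, gives the formula.

In the expansion of (\ref{eq:P}), a product $z_{(i,\alpha_1)}\cdots z_{(i,\alpha_d)}$ is multiplied by $\x^{\alpha_1+\dots+\alpha_d}$. This monomial vanishes unless $\alpha_1+\dots+\alpha_d\in B$. In that case $d\le\sum_s\kappa_s\le K$, and at most two of the indices are heavy. By our ordering, $z_a$ contains no heavy variable when $a$ is light.
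\end{proof}

\begin{example}
Let us count the functions $[n]\to[n]$ without 2-cycles. There is one cell, $B=\{0,1\}$ and $E=1+x+y$. Both values of $\lambda$ are $1$, because an element that points to no other element is a fixed point. As $\ln E=x+y-xy$, we get $P=n+\xi-\eta/2$. For $n=3$ the lemma gives $\langle P^3\rangle=27-9=18$, which is correct.
\end{example}

\subsection{Computing the Moments}

Expanding $P_1^{n_1}\cdots P_p^{n_p}$ would put the number of variables into the exponent of $n$. The next lemma avoids this, and the number of heavy variables does not enter any exponent.

\begin{lemma}\label{lem:moment}
Let there be $N$ light and $M$ heavy variables, with conjugate variables of the same kind. Let $P_1,\dots,P_p$ be rational polynomials of total degree at most $d\ge1$ and of total degree at most $2$ in the heavy variables, written with $S$ bits. If $n_1+\dots+n_p=n$, then $\langle P_1^{n_1}\cdots P_p^{n_p}\rangle$ can be computed in time
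\[
\big((M+1)(d+1)\big)^{O(N+p)}\,(n+S)^{O(1)} .
\]
\end{lemma}

\begin{proof}
After scaling we may assume that the coefficients are integers. Take new variables $\zeta_1,\dots,\zeta_p$ and put $P=\sum_i\zeta_iP_i$. Let $X=(X_1,\dots,X_\nu)$ list the light variables and the $\zeta_i$, so that $\nu=N+p$. Let $\cL:\Q[X]\to\Q$ average over the light variables and extract the coefficient of $\zeta_1^{n_1}\cdots\zeta_p^{n_p}$. Let $\langle\cdot\rangle'$ average over the heavy variables only. Both maps act on power series in $t$ coefficientwise. With $G=\langle e^{tP}\rangle'\in\Q[X][[t]]$, the multinomial theorem gives
\begin{equation}\label{eq:target}
\langle P_1^{n_1}\cdots P_p^{n_p}\rangle=n_1!\cdots n_p!\;[t^n]\,\cL(G).
\end{equation}
We use the derivations $\partial_0=\partial/\partial t$ and $\partial_j=X_j\,\partial/\partial X_j$ for $j\in[\nu]$, and the numbers
\[
D_0=2(M+1)(d+1),\qquad D=2D_0+2 .
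\]

\emph{Step 1: removing the heavy variables.}
We construct $\Theta,A_0,\dots,A_\nu\in\mathbb Z[t,X]$ of total degree at most $D_0$ such that
\begin{equation}\label{eq:ode}
\Theta|_{t=0}=1\qquad\text{and}\qquad\Theta\,\partial_jG=A_jG\quad(0\le j\le\nu).
\end{equation}
Let $Y_1,\dots,Y_M$ be the heavy variables. Since $P$ is at most quadratic in them,
\[
\partial P/\partial\bar Y_s=f_s+\sum_{s'}J_{ss'}Y_{s'},
\]
where $f_s,J_{ss'}\in\mathbb Z[X]$ have degree at most $d$. Consider the column vector $G^{(1)}=(\langle Y_se^{tP}\rangle')_s$ and the matrix $G^{(2)}=(\langle Y_sY_{s'}e^{tP}\rangle')_{s,s'}$. Let $\Pi_{ss'}=\ind(Y_{s'}=\bar Y_s)$. By (\ref{eq:ibp}),
\[
(\mathrm{Id}-tJ)\,G^{(1)}=tfG,\qquad(\mathrm{Id}-tJ)\,G^{(2)}=\Pi G+tf\,(G^{(1)})^{\mathsf T}.
\]
Let $\Theta_0$ and $V$ be the determinant and the adjugate of $\mathrm{Id}-tJ$, and put $\Theta=\Theta_0^2$. (If $M=0$, then $\Theta=1$.) Multiplying by $V$, we obtain
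\[
\Theta\,G^{(1)}=\Theta_0\,(tVf)\,G,\qquad
\Theta\,G^{(2)}=\big(\Theta_0V\Pi+(tVf)(tVf)^{\mathsf T}\big)\,G .
\]
The polynomial $\Theta$ and the factors in front of $G$ have degree at most $2M(d+1)$. Now $\partial_jG=\langle\partial_j(tP)\,e^{tP}\rangle'$, and $\partial_j(tP)$ is at most quadratic in the heavy variables and has total degree at most $d+2$. So $\partial_jG$ is a combination of $G$ and the entries of $G^{(1)}$ and $G^{(2)}$, with coefficients in $\mathbb Z[t,X]$ of degree at most $d+2$. This gives (\ref{eq:ode}).

The Faddeev--LeVerrier recurrence computes $\Theta_0$ and $V$ with $M$ matrix products. All polynomials involved have at most $(D_0+1)^{\nu+1}$ terms, so this step takes time $D^{O(\nu)}S^{O(1)}$.

\emph{Step 2: two recurrences.}
For every $j\in[\nu]$ there is a polynomial $q_j$ of degree at most $2$ with
\begin{equation}\label{eq:pearson}
\cL(\partial_jF)=\cL(q_jF)\qquad\text{for all }F\in\Q[X].
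\end{equation}
If $X_j=\zeta_i$, take $q_j=n_i$. If $X_j$ is light, take $q_j=X_j\bar X_j-1$ and apply (\ref{eq:ibp}) to $\partial_jF=\partial(X_jF)/\partial X_j-F$.

Put $W=X_1^D+\dots+X_\nu^D$. The polynomial $\Theta$ is invertible in $\Q[X][[t]]$. For integers $a,b,c\ge0$ and $F\in\Q[t,X]$ we can therefore define
\[
T_{a,b,c}(F)=[t^a]\,\cL\big(F\,\Theta^{-c}\,G\,W^b\big).
\]
By (\ref{eq:target}) we need $T_{n,0,0}(1)$. Let $F\in\Q[X]$. Differentiating with respect to $t$ and using (\ref{eq:ode}) gives, for $a\ge1$,
\begin{equation}\label{eq:R1}
a\,T_{a,b,c}(F)=T_{a-1,b,c+1}\big(FA_0-cF\,\partial_0\Theta\big).
\end{equation}
Applying (\ref{eq:pearson}) to the coefficients of $F\Theta^{-c}GW^{b+1}$, and using (\ref{eq:ode}) and $\partial_jW=DX_j^D$, gives
\begin{equation}\label{eq:R2}
(b+1)D\;T_{a,b,c}(X_j^DF)=T_{a,b+1,c+1}\big(q_j\Theta F-\Theta\,\partial_jF+cF\,\partial_j\Theta-FA_j\big).
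\end{equation}
Read from left to right, (\ref{eq:R1}) raises the degree of the argument in $X$ by at most $D_0$. Rule (\ref{eq:R2}) lowers it by at least $D-(D_0+2)=D_0$.

\emph{Step 3: the dynamic program.}
A \emph{state} is a tuple $(a,b,c,\mu)$, where $\mu$ is a monomial in $X$. Its value is $T_{a,b,c}(\mu)$. We evaluate the state $(n,0,0,1)$ recursively and store all values found.

Suppose that $a\ge1$. If some $X_j^D$ divides $\mu$, we use (\ref{eq:R2}); otherwise we use (\ref{eq:R1}). We expand the argument on the right into monomials and remove the powers of $t$ by the identity $T_{a,b,c}(t^e\mu')=T_{a-e,b,c}(\mu')$. Terms with a negative first index are zero.

Suppose that $a=0$. Since $\Theta=G=1$ at $t=0$, the value is
\[
\cL(\mu W^b)=b!\,[\sigma^b]\,\cL(\mu e^{\sigma W}).
\]
The functional $\cL$ and the series $\mu e^{\sigma W}$ both factor over the light pairs and the single variables $\zeta_i$. Thus $\cL(\mu e^{\sigma W})$ is a product of at most $\nu$ series in $\sigma$. In each of them the coefficient of $\sigma^e$ is an explicit sum of at most $e+1$ terms. We multiply these series up to order $b$.

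Every state that is reached satisfies
\[
\deg\mu\le D_0(n-a-b),\qquad c\le n-a+b,\qquad\deg\mu\le(\nu+1)D .
\]
The first two inequalities hold initially and are preserved by both rules. The third is preserved because the degree rises only under (\ref{eq:R1}), which is used only when $\deg\mu<\nu D$. It follows that $b\le n$ and $c\le2n$. Each step increases $c$, so the recursion has depth at most $2n$. The number of monomials allowed by the third inequality is
\[
\binom{(\nu+1)D+\nu}{\nu}\le\big(3(2D+1)\big)^\nu .
\]
So there are $D^{O(\nu)}n^3$ states, and each refers to $D^{O(\nu)}$ others.

It remains to bound the lengths of the numbers. The values with $a=0$ and the coefficients in (\ref{eq:R1}) and (\ref{eq:R2}) are integers with $D^{O(\nu)}(n+S)^{O(1)}$ bits. Each step divides by a divisor of $(n+1)!\,D$, so $((n+1)!\,D)^{2n}$ is a common denominator of all values. As the depth is at most $2n$, the numerators also have $D^{O(\nu)}(n+S)^{O(1)}$ bits.
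\end{proof}

The two lemmas combine into the algorithm that we need.

\begin{proposition}\label{prop:counter}
Let a counter system with $p$ cells and a box of size $K$ be written with $S$ bits, and let a light set $B_0$ be given. Then $Z_n$ can be computed in time
\[
(2pK)^{O(p|B_0|)}\,(n+1)^{p}\,(n+S)^{O(1)} .
\]
\end{proposition}

\begin{proof}
Suppose first that all $r_{ij}$ are nonzero. By Lemma~\ref{lem:gauss}, $H(\tau)$ depends only on $(n_1,\dots,n_p)$. We sum over the at most $(n+1)^p$ such vectors, with multinomial coefficients. For each vector we compute the $P_i$ and apply Lemma~\ref{lem:moment} with $N=2p(|B_0|-1)$, $M\le2pK$ and $d=K$. The $P_i$ can be computed within the stated time: the logarithm and exponential series have at most $2K$ terms, and the polynomials in the $\xi_a,\eta_a$ that arise have at most $(K+1)^N(M+1)^2$ monomials.

In general, replace each $r_{ij}$ that is zero by a common variable $\sigma$. Then $Z_n$ becomes a polynomial in $\sigma$ of degree at most $\binom n2$. We evaluate it at $\sigma=1,\dots,\binom n2+1$ and interpolate its value at $0$.
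\end{proof}

\section{MLNs with Cardinality and Counting Constraints}

Counting constraints with thresholds at most $k$ lead to the box $\{0,\dots,k\}^h$. The vectors with coordinate sum at most $kh/3$ form a light set in it, because the sum of three other vectors has coordinate sum greater than $kh$. We count them as in \cite{EG}. For $0<t\le1$, each of them satisfies $t^{\alpha_1+\dots+\alpha_h-kh/3}\ge1$. Summing this expression over the whole box shows that their number is at most $\vartheta_k^h$, where
\[
\vartheta_k=\min_{0<t\le1}\frac{1+t+\dots+t^k}{t^{k/3}}<k+1 .
\]
For $k=1$ the minimum is attained at $t=1/2$, so $\vartheta_1=\vartheta$. For $k=2$ we get $\vartheta_2\approx2.755$.

\begin{theorem}\label{thm:upper}
Let $u,h,k\ge1$. Let $I$ be an instance of width at most $u$ with $\rho$ binary predicates and $h$ counting constraints whose thresholds are at most $k$. Then the partition function $Z$ and, if $Z>0$, the probability of the query can be computed exactly in time
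\[
2^{O(h\,\vartheta_k^h\log(k+1))}\cdot4^\rho\cdot|I|^{O(1)} .
\]
The implied constants depend only on $u$.
\end{theorem}

\begin{proof}
The probability of $\gamma$ is $Z'/Z$, where $Z'$ is the partition function with $\gamma$ added as a hard formula. So it suffices to compute partition functions. We reduce them to counter systems using interpolation \cite{K20,K21}, negative weights \cite{VMD} and cells \cite{Beame}. We give the details because the number of cells must not depend on $h$.

\emph{The cardinality constraint.}
Consider the sum of $\operatorname{wt}(\omega)\prod_jw_j^{N(\psi_j,\omega)}$ over the worlds that satisfy the counting constraints. It is a polynomial in at most $u$ variables $w_j$, of degree at most $n^2$ in each. The sum of its coefficients at the exponent vectors accepted by $g$ is $Z$. We interpolate it from its values at $w_j\in[n^2+1]$. Each of these at most $(n^2+1)^u$ values is the partition function of $\Phi$ extended by the soft formulas $(\psi_j,w_j)$, with no cardinality constraint.

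\emph{The quantifiers.}
Take an innermost quantified subformula of the MLN, by symmetry $\exists^{\ge c}y:\varphi(x,y)$. Add fresh unary predicates $U,U'$ and the side constraint
\[
\forall x\,\exists^{\le c-1}y:U'(x)\wedge\varphi(x,y).
\]
Give each element $v$ an extra factor. This factor is $1$ if exactly one of $U(v),U'(v)$ holds, $-1$ if both hold, and $0$ if neither holds. Let $d(v)$ be the number of $v'$ with $\varphi(v,v')$. Summing over the truth value of $U'(v)$ leaves $1-\ind(d(v)<c)$ if $U(v)$ holds, and $\ind(d(v)<c)$ otherwise. So only the interpretation $U=\{v:d(v)\ge c\}$ contributes, and it does so with factor $1$.

If $x$ occurs in $\varphi$, we replace the subformula by $U(x)$. Otherwise the subformula is a sentence, and we split the sum in two. In one part we replace it by \emph{true} and add the hard formula $U(x)$. In the other we replace it by \emph{false} and add the hard formula $\neg U(x)$. The free variables of every formula are unchanged. After at most $u$ rounds we have at most $2^u$ sums, each with a quantifier-free MLN. At most $3u$ predicates occur in one-variable atoms of the MLN or of the side constraints, and we again call them visible; the fresh predicates are among them.

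\emph{The counter system.}
A cell is a truth assignment to the atoms $U(x)$ and $R(x,x)$ of the visible predicates, so $p\le8^u$. We use one counter for each constraint. The $s$-th counting constraint $\forall x\exists^{=k_s}y:R_s(x,y)$ has the formula $\varphi_s=R_s(x,y)$, the capacity $\kappa_s=k$ and the single allowed value $k_s$. A side constraint has the formula $\varphi_s=U'(x)\wedge\varphi(x,y)$, the capacity $\kappa_s=c-1$ and the allowed values $0,\dots,c-1$.

Let $v\ne v'$ have cells $i$ and $j$. Their \emph{table} is the truth assignment to the $2\rho$ atoms $R(v,v')$ and $R(v',v)$. The cells and the table determine the truth values of all MLN formulas and all $\varphi_s$ at $(v,v')$ and at $(v',v)$. The weight of the table is the product of the factors that these two groundings contribute, over all MLN formulas with two free variables. A false grounding of a hard formula contributes $0$. For $\alpha,\beta\in B$, let $e_{ij}(\alpha,\beta)$ be the total weight of the tables with
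\[
(\ind(\varphi_s(v,v')))_s=\alpha\qquad\text{and}\qquad(\ind(\varphi_s(v',v)))_s=\beta .
\]

Next consider the truth assignments to all atoms $U(v)$ and $R(v,v)$, visible or not, that extend cell $i$. The weight of such an assignment is the product of the extra factors of $v$ and the factors of the groundings that use $v$ alone. Let $\lambda_i(\alpha)$ be the total weight of those assignments for which $\alpha_s+\ind(\varphi_s(v,v))$ is an allowed value for every $s$.

A world is the same as a choice of one such assignment for each element and one table for each pair. Hence the required sum is $Z_n$ times the constant factor from the formulas without variables. Each entry of the system can be computed in time $4^\rho|I|^{O(1)}$ and has $|I|^{O(1)}$ bits.

Finally, $K\le u^u(k+1)^h$. The vectors whose first $h$ coordinates sum to at most $kh/3$ form a light set of size at most $u^u\vartheta_k^h$. Proposition~\ref{prop:counter} now gives the bound.
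\end{proof}

\begin{corollary}\label{cor:poly}
Fix $u$ and $k$. Exact inference takes polynomial time for instances of width at most $u$ with $O(\log n)$ binary predicates and
\[
h\le\log_{\vartheta_k}\log n-\log_{\vartheta_k}\log\log n
\]
counting constraints with thresholds at most $k$. In particular, for every fixed $\varepsilon>0$, it takes polynomial time for such instances with $h\le(1-\varepsilon)\log_\vartheta\log n$ function constraints.
\end{corollary}

\begin{proof}
In both cases $h\vartheta_k^h=O(\log n)$ and $4^\rho=n^{O(1)}$.
\end{proof}

\begin{example}
Take the constraints $\textit{Func}(R_1),\dots,\textit{Func}(R_h)$ and, for all $s\in[h]$ and $s'\ne s$, the hard formulas
\[
R_s(x,y)\Rightarrow\big(R_s(y,x)\wedge(U(x)\Leftrightarrow\neg U(y))\big),\qquad\neg R_s(x,y)\vee\neg R_{s'}(x,y).
\]
They say that the $R_s$ are disjoint perfect matchings between $U$ and its complement. On $2n'$ elements, $Z$ is $\binom{2n'}{n'}$ times the number of $h\times n'$ Latin rectangles. The width is $1$ for every $h$. So Theorem~\ref{thm:upper} counts these rectangles in time $2^{O(h\vartheta^h)}(n')^{O(1)}$, with absolute constants.
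\end{example}

\section{MLNs with Many Function Constraints}

We now show that, for function constraints, the constant $\vartheta$ belongs to the problem and not only to our algorithm. An element with $h$ function values partitions $[h]$ into the sets of functions that send it to the same place. The other element of a pair can see the corresponding set, so we can use the sets as addresses. This requires many partitions whose blocks cannot be recombined. The next lemma is the hashing construction of Coppersmith and Winograd \cite{CW}; see also \cite{KSS}. We include a proof because we need it in an algorithmic form.

\begin{lemma}\label{lem:partitions}
Given $L$, one can compute in time $L^{O(1)}$ a number $h\le(1+o(1))\log_\vartheta L$ and $L$ partitions of $[h]$ into three nonempty blocks with the following property. The $3L$ blocks are distinct, and every partition of $[h]$ into some of these blocks is one of the $L$ given partitions.
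\end{lemma}

\begin{proof}
Let $\mathcal T$ be the set of ordered partitions $(A,B,C)$ of $[3l]$ into three sets of size $l$. With $d=\binom{2l}l$ we have $|\mathcal T|=\binom{3l}ld$. Two distinct triples \emph{conflict} if they agree in one of the three positions. Each triple conflicts with fewer than $3d$ others.

Choose a prime $q$ with $6d<q\le12d$. Behrend's construction \cite{Behrend} gives, in time $q^{O(1)}$, a set $\Sigma\subseteq[(q-1)/2]$ of size $q^{1-o(1)}$ without three distinct elements in arithmetic progression. For elements of $\Sigma$, the congruence $s_1+s_2\equiv2s_3\pmod q$ therefore implies $s_1=s_2=s_3$.

Choose $t_1,\dots,t_{3l},t',t''\in\mathbb Z_q$ independently and uniformly. Write $t(A)=\sum_{i\in A}t_i$ and put
\[
f_1(A)=t(A)+t',\qquad f_2(B)=t(B)+t'',\qquad f_3(C)=\tfrac12\big(t([3l]\setminus C)+t'+t''\big).
\]
Every triple in $\mathcal T$ satisfies $f_1(A)+f_2(B)=2f_3(C)$. Call it \emph{kept} if all three values lie in $\Sigma$. Equivalently, all three are equal to one element of $\Sigma$. This has probability $|\Sigma|/q^2$.

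If conflicting triples $(A,B,C)$ and $(A',B',C')$ are both kept, all their six values coincide. We have $A\ne A'$ or $B\ne B'$. In the first case $f_1(A),f_1(A'),f_2(B)$ are independent and uniform, and in the second case $f_1(A),f_2(B),f_2(B')$ are. So both triples are kept with probability at most $|\Sigma|/q^3$. Let $\Xi$ be the number of kept triples minus the number of ordered pairs of conflicting kept triples. Since $\vartheta^3=27/4$,
\[
\mathbb E\,\Xi\ \ge\ \frac{|\mathcal T||\Sigma|}{q^2}\Big(1-\frac{3d}q\Big)\ \ge\ \binom{3l}l\frac{|\Sigma|}{24q}\ =\ \vartheta^{3l-o(l)} .
\]
The variable $\Xi$ is a signed sum of $2^{O(l)}$ indicators of linear systems over $\mathbb Z_q$. Its conditional expectations can thus be computed by Gaussian elimination. Fixing the random values one at a time, we find an outcome with $\Xi\ge\mathbb E\,\Xi$ in time $2^{O(l)}$.

Let $(A_i,B_i,C_i)$ be the kept triples that conflict with no other kept triple. There are at least $\Xi$ of them. Suppose that $(A_i,B_{i'},C_{i''})$ is a partition of $[3l]$. Its three values lie in $\Sigma$, so it is kept. It agrees in some position with each of the triples $i$, $i'$ and $i''$, so it equals all of them. Hence $i=i'=i''$.

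Finally, add one new point to all the $A_i$, a second to all the $B_i$ and a third to all the $C_i$, and put $h=3l+3$. The blocks are now distinct, and a partition of $[h]$ into blocks uses exactly one block of each kind. We take the least $l$ for which the construction gives at least $L$ triples, and retain $L$ of them.
\end{proof}

With these addresses, one hard formula can describe a prescribed graph together with a constraint satisfaction problem on it.

\begin{proposition}\label{prop:reduction}
Let $F$ be a 3-CNF formula with $m$ clauses and $\#F$ satisfying assignments, and let $n\ge6m$. In time $n^{O(1)}$ one can construct an instance of width $1$ on $n$ elements with the following properties. It has $h\le(1+o(1))\log_\vartheta m$ binary predicates, each under a function constraint. Its MLN is one hard formula with $O(m\log m)$ atoms. Its query has probability
\[
\frac{Y}{1+Y},\qquad\text{where}\quad Y=\frac{n!}{(n-6m)!}\cdot\#F .
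\]
\end{proposition}

\begin{proof}
We may assume that every clause has exactly three literals, possibly repeated, and that every variable occurs. Define a graph $\Gamma$ with two vertices $a_o,b_o$ for each of the $3m$ occurrences $o$ of a literal. Join $a_o$ to $b_o$. Put a cycle through the vertices $a_o$ in which the occurrences of each clause are consecutive. Put a cycle through the vertices $b_o$ in which the occurrences of each variable are consecutive. Then $\Gamma$ is simple, connected and 3-regular, and it has $6m$ vertices.

A \emph{label} of $a_o$ is one of the seven nonzero vectors in $\{0,1\}^3$, read as the values of the literals in the clause of $o$. A label of $b_o$ is a truth value for the variable of $o$. Labels at the two ends of an edge are \emph{compatible} under these conditions:
\begin{itemize}
\item on an edge $a_oa_{o'}$ within one clause, or $b_ob_{o'}$ within one variable, they must be equal;
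\item on an edge $a_ob_o$, they must give the literal $o$ the same value;
\item on any other edge there is no condition.
\end{itemize}
The labellings that are compatible on every edge correspond bijectively to the satisfying assignments of $F$.

A \emph{type} is a vertex together with one of its labels. There are $27m$ types. Apply Lemma~\ref{lem:partitions} with $L=27m$ and give each type $j$ its own partition of $[h]$. Name its blocks $A(j,e)$, where $e$ runs over the three edges at the vertex of $j$. Let $\mathcal P$ consist of $(\emptyset,\emptyset)$ and all pairs $(A(j,e),A(j',e))$ such that $e$ joins the vertices of $j$ and $j'$ and their labels are compatible. This set is symmetric and has $O(m)$ members. Put
\[
\pi_A(x,y)=\bigwedge_{s\in A}R_s(x,y)\wedge\bigwedge_{s\in[h]\setminus A}\neg R_s(x,y),\qquad
\psi(x,y)=\bigvee_{(A,A')\in\mathcal P}\big(\pi_A(x,y)\wedge\pi_{A'}(y,x)\big).
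\]

We claim that $\forall x\forall y:\psi(x,y)$ has exactly $(6m)!\cdot\#F$ models on $6m$ elements in which every $R_s$ is a function. Take such a model and let $A_{vv'}=\{s:R_s(v,v')\}$. For fixed $v$, the nonempty sets $A_{vv'}$ are blocks by $\psi$, and they partition $[h]$ by the function constraints. By Lemma~\ref{lem:partitions} they are the three blocks of a unique type $j(v)$. Let $\phi(v)$ be the vertex of $j(v)$.

For each edge $e$ at $\phi(v)$ there is exactly one $v'$ with $A_{vv'}=A(j(v),e)$. A block determines its type and its edge. So $\psi$ forces $\phi(v')$ to be the other end of $e$, and the labels of $j(v)$ and $j(v')$ to be compatible. The image of $\phi$ is thus closed under taking neighbours. As $\Gamma$ is connected, $\phi$ is onto, and as there are $6m$ elements, it is a bijection. The types then define a compatible labelling, and the model is determined by $\phi$ and this labelling. Conversely, a bijection $\phi$ and a compatible labelling give a model: put $A_{vv'}=A(j(v),e)$ if an edge $e$ joins $\phi(v)$ and $\phi(v')$, and $A_{vv'}=\emptyset$ otherwise. This proves the claim.

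To pass to $n$ elements, add a unary predicate $U$ and take the hard formula
\[
\Big(U(x)\wedge U(y)\wedge\psi(x,y)\Big)\vee\Big(\neg\big(U(x)\wedge U(y)\big)\wedge\bigwedge_{s\in[h]}\big(R_s(x,y)\Leftrightarrow x=y\big)\Big).
\]
It makes every function the identity outside $U$ and allows no arrows between $U$ and its complement. Add the cardinality constraint $N(U(x),\omega)\in\{0,6m\}$ and the query $\exists x:U(x)$. The width is $1$. There is one admissible world with $U=\emptyset$, and there are $\binom n{6m}(6m)!\cdot\#F=Y$ others. All of them have weight $1$.
\end{proof}

For the lower bound we use the following hypothesis.
\begin{quote}
(H) There is no $\delta>0$ such that satisfiability of 3-CNF formulas with $m$ clauses can be decided in time $2^{O(m^{1-\delta})}$.
\end{quote}
This asks for less than the Exponential Time Hypothesis, which excludes time $2^{o(m)}$ \cite{IPZ} and which we do not assume. In particular, the running time $2^{O(m/\sqrt{\log m})}$ reported in the recent preprint \cite{ring} is consistent with (H).

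\begin{theorem}\label{thm:lower}
Consider instances of width $1$ with $h$ binary predicates, each under a function constraint. Exact inference for them is \#P-hard under polynomial-time Turing reductions, already for $h=O(\log n)$. If (H) holds, then no algorithm distinguishes query probability $0$ from query probability at least $1/2$
\begin{enumerate}
\item in time $2^{O(\beta^h)}|I|^{O(1)}$, for any constant $\beta$ with $1<\beta<\vartheta$, or
\item in polynomial time on the instances with $h\le(1+\varepsilon)\log_\vartheta\log n$, for any constant $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The probability in Proposition~\ref{prop:reduction} determines $\#F$, so taking $n=6m$ gives \#P-hardness. This probability is $0$ if $F$ is unsatisfiable and at least $1/2$ otherwise.

For (1), again take $n=6m$. Then $\beta^h\le m^{\log_\vartheta\beta+o(1)}$ and $\log_\vartheta\beta<1$, so the algorithm would contradict (H).

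For (2), choose $\delta\in(0,1)$ with $(1+\varepsilon)(1-\delta)>1$ and take $n=2^{\lceil m^{1-\delta}\rceil}$. For large $m$ we have $n\ge6m$ and
\[
h\le(1+\varepsilon)(1-\delta)\log_\vartheta m\le(1+\varepsilon)\log_\vartheta\log n .
\]
The algorithm would decide $F$ in time $n^{O(1)}=2^{O(m^{1-\delta})}$, contradicting (H).
\end{proof}

\section{Conclusions}

For 2-variable MLNs of bounded width with rational weights and $O(\log n)$ binary predicates, exact inference stays polynomial up to $(1-o(1))\log_\vartheta\log n$ function constraints. Under hypothesis (H) the leading constant cannot be improved, even for approximate inference. Both directions come from partitions of $[h]$ into three sets: the algorithm uses the fact that one of the three sets is small, and the reduction uses many partitions that cannot be recombined. Two questions remain open. For thresholds at most $k$ with $k\ge2$, our results only place the limit between $\log_{\vartheta_k}\log n$ and, under (H), $\log_\vartheta\log n$, up to factors $1\pm o(1)$. We also do not know the correct constant when all the functions are required to be permutations.

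\end{document}
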